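# Neumann shape optimization with one load relaxes to a linear program in dimension at least three

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. — On étudie des problèmes d'optimisation de forme avec condition de Neumann, le contrôle étant un ouvert quelconque contenu dans un ouvert borné lipschitzien de $\mathbb R^n$. Pour $k$ seconds membres fixés et $n>2k$, on identifie le complété de la classe des domaines à un convexe compact de mesures, défini par des inégalités linéaires explicites. La condition $n>2k$ est optimale.

ABSTRACT. — We study shape optimization problems in which the control is an arbitrary open subset $A$ of a bounded Lipschitz open set of $\mathbb R^n$ and the state solves $-\Delta y+y=f$ in $A$ with Neumann conditions. For one load and $n\ge3$, and more generally for $k$ fixed loads and $n>2k$, we identify the completion of the class of domains with respect to the convergence of the graphs of the states. It is a compact convex set of measures, defined by explicit linear inequalities. For integral costs that are at most quadratic in $y$ and subquadratic in $Dy$, the relaxed problem is therefore a linear program, and the infimum is given by a dual formula. When $2\le n\le 2k$ the linear program may have a strictly smaller value.

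## 1. Introduction and preliminary results

A shape optimization problem with a Neumann condition on the free boundary reads
$$\inf\Big\{\int_A j(x,y_A,Dy_A)\,dx:\ A\text{ open subset of }\Omega\Big\}.\tag{1.1}$$
Here $\Omega$ is a bounded open subset of $\mathbb R^n$ ($n\ge2$) with Lipschitz boundary, and the state $y_A$ is the minimum point on $H^1(A;\mathbb R^k)$ of
$$G(A,y)=\int_A\big[|Dy|^2+|y|^2-2f\cdot y\big]\,dx .\tag{1.2}$$
The function $f\in L^2(\Omega;\mathbb R^k)$ is given, and its $k$ components are the *loads*.

Belloni, Buttazzo and Freddi [4] relax control problems by completing the set of controls with respect to the Γ-convergence of the state functionals. For Dirichlet conditions this produces the capacitary measures of [8], [13], and for two-phase conductors it produces homogenized matrices (see [2]). Their scheme needs equi-coerciveness, which fails for (1.2): along a sequence of domains the states may oscillate with finite amplitude.

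For Neumann problems, stability is known under a uniform cone condition [11] and, in the plane, under topological restrictions [7], [10]. Sieves produce transmission conditions [12], [20], and weakly connected domains produce coupled systems [5], [18]. We refer to [6, Chapter 7] for a survey. Camar-Eddine and Seppecher [9] found the closure of the diffusion functionals with unrestricted coefficients for $n\ge3$. In their setting good conductors need no volume, whereas in (1.1) the conductivity is fixed and the conductors compete for room. To our knowledge, the relaxed form of (1.1) for a general cost has not been identified.

We complete the class of domains with respect to a different distance. To each $A$ we associate the image $\nu_A$ of the Lebesgue measure on $A$ under $x\mapsto(x,y_A,Dy_A)$. Our main result (Theorem 2.2) is that for $n>2k$ the limits of these measures are characterized by a volume constraint and one family of linear inequalities. Hence (1.1) relaxes to a linear program, with no convexity assumption on $j$. For instance, if $k=1$, $n\geq3$ and $j=j(x,s)$ is a Carathéodory function of at most quadratic growth, then
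$$\inf_A\int_A j(x,y_A)\,dx=\sup_\varphi\int_\Omega\min\Big\{0,\ \inf_{s\in\mathbb R}\Big[j+(s-f)\varphi-\frac{|D_x\varphi|^2}{4\,\partial_s\varphi}\Big]\Big\}\,dx,\tag{1.3}$$
where $\varphi(x,s)$ runs over the Lipschitz $C^1$ functions with $\inf\partial_s\varphi>0$.

The condition $n>2k$ is sharp (Proposition 4.3). We do not identify the completion when $n\le 2k$, and in particular in the plane.

Linear programs on graph measures are classical in the control of ordinary differential equations [22]. For partial differential equations they give lower bounds [16], which may or may not be exact [15], [17]. Our inequalities are modelled on the entropy inequalities for measure-valued solutions [14], and $\varphi$ plays the role of a calibration [1].

The proof, given in Section 3, has three steps. Kirszbraun's extension theorem turns a solution of the inequalities into an approximate solution of a coupled system with finitely many phases. Repeated lamination then packs the phases without loss of volume or conductivity; this is where $n>2k$ is needed. Finally the phases are joined by interpenetrating networks and thin necks, devices taken from [5], [18].

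We extend $f$ by zero, so that $y_A$ is defined for every bounded open set $A\subset\mathbb R^n$, and we write $\|f\|$ for its $L^2$ norm. The points of $Z=\mathbb R^n\times\mathbb R^k\times\mathbb R^{k\times n}$ are denoted by $(x,s,\xi)$. The narrow convergence of finite positive measures on $Z$ is induced by the complete distance
$$d(\nu,\nu')=\sup\Big\{\int g\,d(\nu-\nu'):\ |g|\le1,\ \operatorname{Lip}g\le1\Big\}.$$
We denote by $[\theta,v]$ the image of $\theta\,dx$ under $x\mapsto(x,v(x),Dv(x))$, so that $\nu_A=[1_A,y_A]$. For $v\in H^1(A;\mathbb R^k)$ the residual
$$R(A,v)=\max\Big\{\int_A\big[Dv:Dw+(v-f)\cdot w\big]dx:\ \|w\|_{H^1(A)}\le1\Big\}$$
equals $\|v-y_A\|_{H^1(A)}$. Therefore
$$d(\nu_A,[1_A,v])\le|A|^{1/2}R(A,v).\tag{1.4}$$

Let $\mathcal M$ be the set of positive measures $\nu$ on $Z$ whose projection on $\mathbb R^n$ is at most $1_\Omega\,dx$ and for which
$$\mathcal E(\nu)=\int(|s|^2+|\xi|^2)\,d\nu<+\infty .$$
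We use two standard results. The first follows from the theorems of Prokhorov and Scorza-Dragoni. For the second see [3, Chapter 6, Section 2].

THEOREM 1.1. — *The sets $\{\nu\in\mathcal M:\mathcal E(\nu)\le c\}$ are compact. If $g$ is a Carathéodory function with $g(x,s,\xi)\ge-a(x)$ for some $a\in L^1(\Omega)$, then $\nu\mapsto\int g\,d\nu$ is lower semicontinuous on $\mathcal M$.*

THEOREM 1.2. — *Let $X$ be a convex subset of a Hausdorff locally convex space and $T$ a convex set. Let $F:X\times T\to\mathbb R$ be convex in the first variable and concave in the second. If every $F(\cdot,t)$ has compact sublevel sets, then $\inf_X\sup_TF=\sup_T\inf_XF$.*

## 2. Relaxed controls and duality

We assume that:

(2.1) $j:\Omega\times\mathbb R^k\times\mathbb R^{k\times n}\to\mathbb R$ is a Carathéodory function, and there is $\beta\geq0$ such that for every $\varepsilon>0$ we have $|j|\le a_\varepsilon(x)+\beta|s|^2+\varepsilon|\xi|^2$ for some $a_\varepsilon\in L^1(\Omega)$.

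Let $\mathcal T$ be the convex cone of the $C^1$ maps $\varphi:\mathbb R^n\times\mathbb R^k\to\mathbb R^k$ which have bounded first derivatives and are *monotone* in $s$, that is, $(\varphi(x,s)-\varphi(x,s'))\cdot(s-s')\ge0$. Set
$$L_\varphi(x,s,\xi)=\xi:(D_x\varphi+D_s\varphi\,\xi)+(s-f(x))\cdot\varphi .$$
The relaxed controls and the relaxed cost are
$$\widehat U=\Big\{\nu\in\mathcal M:\ \int L_\varphi\,d\nu\le0\quad\forall\varphi\in\mathcal T\Big\},\qquad \widehat J(\nu)=\int j\,d\nu .\tag{2.2}$$

PROPOSITION 2.1. — *The set $\widehat U$ is convex and compact, and contains $\nu_A$ for every open set $A\subset\Omega$. Under (2.1), $\widehat J$ is continuous on $\widehat U$.*

*Proof.* — Convexity is clear. Testing the state equation with $\varphi(x,y_A(x))$ gives $\int L_\varphi\,d\nu_A=0$. The choice $\varphi=s$ gives $\mathcal E(\nu)\le\|f\|^2$ on $\widehat U$.

By monotonicity, $\xi:D_s\varphi\,\xi\ge0$ and $s\cdot\varphi(x,s)\ge s\cdot\varphi(x,0)$. Thus for $\varphi\in\mathcal T$ and $\varepsilon>0$ there is $a\in L^1(\Omega)$ with
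$$L_\varphi\ge-a(x)-\varepsilon(|s|^2+|\xi|^2).\tag{2.3}$$
If $\nu_h\in\widehat U$ and $\nu_h\to\nu$, Theorem 1.1 gives $\nu\in\mathcal M$ and $\int L_\varphi\,d\nu\le\varepsilon\|f\|^2$ for every $\varepsilon$. Hence $\widehat U$ is closed, and so compact.

Let $\Phi$ be the convolution of $2((|s|-2)^+)^2$ with an even mollifier supported in the unit ball. It is convex and nonnegative, has bounded Hessian, and vanishes for $|s|\le1$. Moreover $\Phi\ge|s|^2-8$, and $D^2\Phi\ge I$ for $|s|\ge4$. For $\Phi_M(s)=M^2\Phi(s/M)$ we have, by convexity and dominated convergence,
$$L_{D\Phi_M}\ge\Phi_M(s)-\Phi_M(f(x)),\qquad \mu_M:=\int_\Omega\Phi_M(f)\,dx\to0\quad(M\to\infty).\tag{2.4}$$
In particular $\int\Phi_M(s)\,d\nu\le\mu_M$ on $\widehat U$. Applying Theorem 1.1 to $\pm j+\varepsilon|\xi|^2+\beta\Phi_M(s)$ we get
$$\pm\widehat J(\nu)\le\liminf_h\big(\pm\widehat J(\nu_h)\big)+\varepsilon\|f\|^2+\beta\mu_M ,$$
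and continuity follows. □

We endow the class of open subsets of $\Omega$ with the distance $d(\nu_A,\nu_{A'})$, identifying sets at distance zero. The next theorem is proved in Section 3.

THEOREM 2.2. — *Assume $n>2k$. Then every $\nu\in\widehat U$ is the limit of a sequence $(\nu_{A_h})$, where the open sets $A_h$ are smooth and compactly contained in $\Omega$. Hence $\widehat U$ is the completion of the class of domains.*

Together with Proposition 2.1, this gives the relaxation of (1.1).

COROLLARY 2.3. — *Assume $n>2k$ and (2.1). Then:*

i) *the linear problem $\min\{\widehat J(\nu):\nu\in\widehat U\}$ has a solution, and its value is the infimum (1.1);*

ii) *its solutions are exactly the limits of $\nu_{A_h}$ along minimizing sequences of (1.1);*

iii) *every minimizing sequence of (1.1) has a subsequence converging to a solution.*

The dual functional is
$$\Lambda(\varphi)=\int_\Omega\min\Big\{0,\ \inf_{s,\xi}\,(j+L_\varphi)(x,s,\xi)\Big\}\,dx\in[-\infty,0].$$
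We denote by $\mathcal T^+$ the set of maps $\varepsilon s+\varphi$ with $\varepsilon>0$ and $\varphi\in\mathcal T$.

THEOREM 2.4. — *Under (2.1) we have $\min_{\widehat U}\widehat J=\sup_{\mathcal T}\Lambda=\sup_{\mathcal T^+}\Lambda$. In particular, if $n>2k$, an open set solves (1.1) if and only if its cost equals $\sup_{\mathcal T}\Lambda$.*

*Proof.* — We first observe that
$$\Lambda(\varphi)=\inf_{\nu\in\mathcal M}\int(j+L_\varphi)\,d\nu .$$
The inequality $\le$ is clear. For the other one, fix a dense sequence of points $(s,\xi)$. Over each $x$ put either no mass or a unit mass at one of the first $m$ points, whichever is best, and let $m\to\infty$. It follows that $\Lambda(\varphi)\le\widehat J(\nu)$ for $\varphi\in\mathcal T$ and $\nu\in\widehat U$.

Now let $\varphi_0=\varepsilon s+\beta D\Phi_M$. By (2.4),
$$L_{\varphi_0}\ge\tfrac\varepsilon2(|s|^2+|\xi|^2)+\beta\Phi_M(s)-\tfrac\varepsilon2|f|^2-\beta\Phi_M(f).$$
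By (2.1) and (2.3), for each $\varphi\in\mathcal T$ the function $j+L_{\varphi_0+\varphi}$ is bounded below by $\frac\varepsilon4(|s|^2+|\xi|^2)-a(x)$ with $a\in L^1(\Omega)$. In view of Theorem 1.1, we may apply Theorem 1.2 on $\mathcal M\times\mathcal T$ to
$$F(\nu,\varphi)=\int(j+L_{\varphi_0+\varphi})\,d\nu .$$
Since $\mathcal T$ is a cone, $\sup_\varphi F(\nu,\varphi)$ equals $F(\nu,0)$ on $\widehat U$ and $+\infty$ elsewhere. Hence
$$\sup_{\varphi\in\mathcal T}\Lambda(\varphi_0+\varphi)=\inf_{\widehat U}F(\cdot,0)\ge\min_{\widehat U}\widehat J-\tfrac\varepsilon2\|f\|^2-\beta\mu_M .$$
Let $\varepsilon\to0$ and $M\to\infty$. □

For one load the gradient variable can be eliminated.

COROLLARY 2.5. — *Let $k=1$ and $n\ge3$.*

i) *If $j=j(x,s)$ satisfies (2.1), then (1.3) holds.*

ii) *A positive measure $m$ on $\mathbb R^n\times\mathbb R$ is a narrow limit of images of $1_{A_h}dx$ under $x\mapsto(x,y_{A_h}(x))$, with $A_h\subset\Omega$ open, if and only if its projection on $\mathbb R^n$ is at most $1_\Omega dx$, $\int s^2dm<+\infty$, and*
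$$\int(s-f)\,\varphi\,dm\le\int\frac{|D_x\varphi|^2}{4\,\partial_s\varphi}\,dm\qquad\forall\varphi\in\mathcal T^+ .$$

*Proof.* — For $\varphi\in\mathcal T^+$ we have $\min_\xi L_\varphi=(s-f)\varphi-|D_x\varphi|^2/(4\partial_s\varphi)$. This gives i) and the necessity in ii).

By Theorem 2.2, the limits in ii) form the compact convex set of the projections of the elements of $\widehat U$. If $m$ satisfies the stated conditions, then $\Lambda(\varphi)\le\int j\,dm$ for every $\varphi\in\mathcal T^+$ and every bounded continuous $j(x,s)$. By Theorem 2.4, $\min_{\widehat U}\widehat J\le\int j\,dm$ for all such $j$. By the Hahn–Banach theorem $m$ belongs to that set. □

*Remark 2.6.* — Let $n>2k$. Since $t\widehat U\subset\widehat U$ for $0\le t\le1$, a constraint $|A|\le c$ with $c>0$ relaxes to $\nu(Z)\le c$.

Cracks are covered as well. If $\nu\in\widehat U$ has mass $|\Omega|$ and $A_h$ is given by Theorem 2.2, then $|\Omega\setminus A_h|\to0$, and so $\nu_{\Omega\setminus\partial A_h}\to\nu$. Thus the completion of the class of open sets of full measure is $\{\nu\in\widehat U:\nu(Z)=|\Omega|\}$.

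## 3. Density of the classical controls

By a *dyadic set* we mean the interior of a finite union of closed dyadic cubes. Until the last proof of this section we fix dyadic sets $V$ and $O$ with $\overline\Omega\subset V$ and $\overline V\subset O$. Divergences of matrix fields are taken row by row.

DEFINITION 3.1. — An *$\varepsilon$-medium* consists of affine maps $Y_1,\dots,Y_N:\mathbb R^n\to\mathbb R^k$ and of the following bounded measurable functions, all vanishing outside $V$:

- volume fractions $\theta_i\ge0$ with $\sum_i\theta_i\le1$;
- fluxes $b_i$ with values in $\mathbb R^{k\times n}$;
- exchange coefficients $\kappa_{ij}\ge0$ ($i<j$), constant on the cubes of some dyadic grid.

We require that
$$\sum_i\int\theta_i|b_i-DY_i|^2dx\le\varepsilon^2\tag{3.1}$$
and that, for all $w_1,\dots,w_N\in H^1(O;\mathbb R^k)$,
$$\sum_i\int\theta_i\big[b_i:Dw_i+(Y_i-f)\cdot w_i\big]dx+\sum_{i<j}\int\kappa_{ij}(Y_i-Y_j)\cdot(w_i-w_j)\,dx\le\varepsilon\,\mathcal N(w),\tag{3.2}$$
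where
$$\mathcal N(w)^2=\sum_i\int\theta_i|w_i|^2dx+\sum_{i<j}\int\kappa_{ij}|w_i-w_j|^2dx .$$

The exchange coefficients will come from the next lemma. Its case $e=0$ is close to Milton's description [19] of the forces that a web under tension can support.

LEMMA 3.2. — *Let $Y_1,\dots,Y_N$ be distinct points of $\mathbb R^k$, let $r_1,\dots,r_N\in\mathbb R^k$, and let $e\ge0$. Assume that $\sum_ir_i\cdot\psi(Y_i)\le e\operatorname{Lip}\psi$ for every monotone Lipschitz map $\psi:\mathbb R^k\to\mathbb R^k$. Then there are $\kappa_{ij}\ge0$ such that, for all $w_1,\dots,w_N\in\mathbb R^k$,*
$$\sum_ir_i\cdot w_i+\sum_{i<j}\kappa_{ij}(Y_i-Y_j)\cdot(w_i-w_j)\le2\sqrt e\,\Big(\sum_{i<j}\kappa_{ij}|w_i-w_j|^2\Big)^{1/2}.$$

*Proof.* — Write $Y_{ij}=Y_i-Y_j$ and $w_{ij}=w_i-w_j$. Constant maps $\psi$ show that $\sum_ir_i=0$.

Suppose $|w_{ij}|\le|Y_{ij}|$ for all $i,j$. By Kirszbraun's theorem there is a 1-Lipschitz map $\psi_0:\mathbb R^k\to\mathbb R^k$ with $\psi_0(Y_i)=w_i$. Since $\mathrm{id}+\psi_0$ is monotone and 2-Lipschitz,
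$$\sum_ir_i\cdot w_i\le H:=2e-\sum_ir_i\cdot Y_i .$$
By the Hahn–Banach theorem there are $F_{ij}\in\mathbb R^k$ such that
$$\sum_ir_i\cdot w_i=-\sum_{i<j}F_{ij}\cdot w_{ij}\quad\text{for all }w,\qquad\sum_{i<j}|F_{ij}||Y_{ij}|\le H .$$
Taking $w=Y$ we find $H=2e+\sum_{i<j} F_{ij}\cdot Y_{ij}$. Set $\kappa_{ij}=|F_{ij}|/|Y_{ij}|$. Omitting the pairs with $F_{ij}=0$, we have
$$\sum_{i<j}\frac{|\kappa_{ij}Y_{ij}-F_{ij}|^2}{\kappa_{ij}}=2\sum_{i<j}\big(|F_{ij}||Y_{ij}|-F_{ij}\cdot Y_{ij}\big)\le4e .$$
The left-hand side in the statement is $\sum_{i<j}(\kappa_{ij}Y_{ij}-F_{ij})\cdot w_{ij}$, and we conclude by the Cauchy–Schwarz inequality. □

PROPOSITION 3.3. — *For every $\nu\in\widehat U$ and $\varepsilon>0$ there is an $\varepsilon$-medium with $d\big(\nu,\sum_i[\theta_i,Y_i]\big)\le\varepsilon$.*

*Proof.* — Let $0<\tau<1$. The constants $C$ below depend only on $|O|$ and $\|f\|$. Replacing $\nu$ by $(1-\tau)\nu$, we may assume that its projection on $\mathbb R^n$ is at most $(1-\tau)\,dx$.

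*Step 1: product test functions.* We claim that $\int L_\varphi\,d\nu\le0$ for $\varphi=\zeta(x)\psi(s)$, where $0\le\zeta\in C_c^1(\mathbb R^n)$ and $\psi$ is $C^1$, monotone and Lipschitz.

Take $\chi\in C_c^\infty(\mathbb R^k)$ equal to $1$ for $|s|\le4$. For a large constant $c$ independent of $M\geq1$, the map
$$\varphi_M=\chi(s/M)\,\varphi+c\,D\Phi_M(s)$$
belongs to $\mathcal T$. It coincides with $\varphi$ for $|s|\le M$, and $|L_{\varphi_M}|$ is bounded by a fixed multiple of $1+|f|^2+|s|^2+|\xi|^2$. The claim follows by dominated convergence.

*Step 2: finitely many slopes.* Choose a Borel map $\Xi$ of $\mathbb R^{k\times n}$ into itself, with finitely many values $\xi_l$, such that $\int|\xi-\Xi(\xi)|^2d\nu\le\tau^2$.

Let $\rho$ be a mollifier on $\mathbb R^n\times\mathbb R^k$. We take its radius smaller than $\tau$ and than $\operatorname{dist}(\Omega,\partial V)$, and so small that translations of that size change $f$ by at most $\tau$ in $L^2$. For $g\in L^1(\nu)$ set
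$$\langle g\rangle^l(x,t)=\int_{\{\Xi(\xi)=\xi_l\}}\rho(x-x',\,t+\xi_lx-s)\,g(x',s,\xi)\,d\nu(x',s,\xi),$$
and define
$$r^l=\langle s-f\rangle^l-\operatorname{div}_x\langle\xi\rangle^l .$$
These functions are smooth and vanish for $x$ outside a compact subset of $V$. Since $\mathcal E(\nu)<+\infty$, the functions $(1+|t|^2)\langle1\rangle^l$ and $(1+|t|)|r^l|$ have integrable majorants depending on $t$ only.

Let $\varphi=\zeta\psi$ be as in Step 1, and let $\tilde\varphi=\int\rho(a)\varphi(\cdot+a)\,da$. An integration by parts gives
$$\sum_l\iint r^l(x,t)\cdot\varphi(x,t+\xi_lx)\,dx\,dt=\int L_{\tilde\varphi}\,d\nu+\int\xi:D_s\tilde\varphi\,(\Xi(\xi)-\xi)\,d\nu .$$
The first term on the right is nonpositive, by Step 1 applied to the translates of $\varphi$. The second is at most $\operatorname{Lip}\psi\int\zeta e_1\,dx$, where
$$e_1(x)=\sum_l\int\big\langle|\xi|\,|\xi-\Xi(\xi)|\big\rangle^l(x,t)\,dt,\qquad\int e_1\,dx\le\tau\|f\| .$$
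As $\zeta\geq0$ is arbitrary, for every $x$ we obtain
$$\sum_l\int r^l(x,t)\cdot\psi(t+\xi_lx)\,dt\le e_1(x)\operatorname{Lip}\psi .\tag{3.3}$$
By mollification this holds for all monotone Lipschitz maps $\psi$.

*Step 3: finitely many phases.* Choose a Borel map $\pi$ of $\mathbb R^k$ into itself, with finitely many values, such that
$$\sum_l\iint\big[|t-\pi(t)|^2\langle1\rangle^l+|t-\pi(t)|\,|r^l|\big]dx\,dt\le\tau^2 .$$
Number the pairs $(l,c)$, with $c$ a value of $\pi$, by $i=1,\dots,N$, and put
$$Y_i(x)=c+\xi_lx,\qquad\langle g\rangle_i(x)=\int_{\{\pi=c\}}\langle g\rangle^l(x,t)\,dt,$$
$$m_i=\langle1\rangle_i,\qquad r_i=\langle s-f\rangle_i-\operatorname{div}\langle\xi\rangle_i .$$
Then $\sum_im_i\le1-\tau$. By (3.3), every monotone Lipschitz map $\psi$ satisfies
$$\sum_ir_i(x)\cdot\psi(Y_i(x))\le e(x)\operatorname{Lip}\psi,\tag{3.4}$$
where $e=e_1+\sum_l\int|t-\pi(t)||r^l|\,dt$ is continuous and $\int e\,dx\le C\tau$.

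Consider the measure $\rho(x-x',t+\Xi(\xi)x-s)\,dx\,dt\,d\nu(x',s,\xi)$. Its images under the maps
$$(x',s,\xi)\qquad\text{and}\qquad\big(x,\ \pi(t)+\Xi(\xi)x,\ \Xi(\xi)\big)$$
are $\nu$ and $\sum_i[m_i,Y_i]$. In the $L^2$ norm of this measure the two maps differ by at most $C\tau$, and so do $f(x')$ and $f(x)$. Using the Cauchy–Schwarz inequality we get
$$d\Big(\nu,\sum_i[m_i,Y_i]\Big)\le C\tau,\qquad\sum_i\int\frac{|\langle\xi\rangle_i-m_iDY_i|^2+|\langle s-f\rangle_i-m_i(Y_i-f)|^2}{m_i}\,dx\le C\tau^2,\tag{3.5}$$
with the convention $0/0=0$.

Set $\theta_i=m_i+\gamma1_V$ with $0<\gamma\le\tau/N$. Since
$$\frac{|a+a'|^2}{m+\gamma}\le\frac{|a|^2}{m}+\frac{|a'|^2}{\gamma},$$
for small $\gamma$ the estimates (3.5) remain true with $\theta_i$ in place of $m_i$. Put $b_i=\langle\xi\rangle_i/\theta_i$ in $V$. Then (3.1) holds with $C\tau$ in place of $\varepsilon$, and
$$\sum_i\int\theta_i\big[b_i:Dw_i+(Y_i-f)\cdot w_i\big]dx\le\sum_i\int r_i\cdot w_i\,dx+C\tau\Big(\sum_i\int\theta_i|w_i|^2dx\Big)^{1/2}.\tag{3.6}$$

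*Step 4: the exchange coefficients.* The affine maps $Y_i$ are distinct, so their values are distinct outside a closed null set. Choose a finite union $K\subset V$ of closed dyadic cubes which avoids this set and satisfies
$$\sum_i\int_{V\setminus K}|r_i|^2dx\le\tau\gamma .$$
For $x_0\in K$, (3.4) and Lemma 3.2 provide numbers $\kappa_{ij}$. By continuity, and because $\theta_i\ge\gamma$ in $V$, the same numbers satisfy
$$\sum_ir_i\cdot w_i+\sum_{i<j}\kappa_{ij}(Y_i-Y_j)\cdot(w_i-w_j)\le3\sqrt{e+\tau}\,\Big(\sum_i\theta_i|w_i|^2+\sum_{i<j}\kappa_{ij}|w_i-w_j|^2\Big)^{1/2}$$
at every point of a neighbourhood of $x_0$, for all vectors $w_i$.

Divide $K$ into dyadic cubes, each contained in one such neighbourhood, and use the corresponding numbers on each cube. Put $\kappa_{ij}=0$ outside $K$. Integrating, and using (3.6) and the choice of $K$, we get (3.2) with $C\sqrt\tau$ in place of $\varepsilon$. It remains to take $\tau$ small. □

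We now separate the phases without obstructing their fluxes.

LEMMA 3.4. — *Let $n>2k$ and let $\theta_i,b_i$ be as in Definition 3.1. For every $h\in\mathbb N$ there are pairwise disjoint dyadic sets $E_1^h,\dots,E_N^h\subset V$ such that, as $h\to\infty$,*
$$1_{E_i^h}\to\theta_i\ \text{ weakly* in }L^\infty,\qquad\operatorname{div}\big((1_{E_i^h}-\theta_i)b_i\big)\to0\ \text{ in }H^{-1}(\mathbb R^n;\mathbb R^k).$$

*Proof.* — Add an empty phase, with $\theta_0=1_V-\sum_{i\geq1}\theta_i$ and $b_0=0$. We must approximate $\theta$ by characteristic functions in the norm
$$\|\theta\|_*=\sum_i\big(\|\theta_i\|_{H^{-1}}+\|\operatorname{div}(\theta_ib_i)\|_{H^{-1}}\big).$$
This norm is weaker than the $L^2$ norm. So it is enough to find a measurable partition of $V$, and we may assume that the $\theta_i$ are simple functions. All fractions lie in $[0,1]$, so a small $L^2$ change of the $b_i$ changes their mutual distances by a uniformly small amount. Hence we may also assume that the $b_i$ are simple.

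Let $S$ be a set on which all these functions are constant, and suppose that two fractions $\theta_i,\theta_j$ are positive there. As $n>2k$, there is a unit vector $\mathbf e$ with $b_i\mathbf e=b_j\mathbf e=0$. Let $u$ be a periodic function of one variable, with mean zero, taking only the values $\theta_j$ and $-\theta_i$. Put $u_h(x)=u(h\,\mathbf e\cdot x)$, and on $S$ replace $\theta_i,\theta_j$ by $\theta_i+u_h$ and $\theta_j-u_h$. The number of positive fractions drops by one at every point of $S$.

For $\zeta\in C_c^\infty(\mathbb R^n)$ and the constant matrix $b_i$ we have
$$\operatorname{div}(\zeta u_hb_i)=u_h\,b_iD\zeta .$$
This has fixed compact support and tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. The same holds for $b_j$. Approximating $1_S$ by $\zeta$ in $L^2$, we see that the modification tends to zero in $\|\cdot\|_*$.

We do this on each of the finitely many sets $S$. The new fractions are again simple, so the procedure can be repeated. After at most $N$ rounds we have a partition. □

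PROPOSITION 3.5. — *Let $n>2k$. For every $\varepsilon$-medium there is an open set $A\subset O$ with*
$$d\Big(\nu_A,\sum_i[\theta_i,Y_i]\Big)\le(1+4|O|^{1/2})\,\varepsilon .$$

*Proof.* — We use three parameters, chosen in this order: $\delta\in(0,1/10)$, the index $h$ of the sets $E_i=E_i^h$ of Lemma 3.4, and a small dyadic number $\eta$. Let $Q=(0,1)^n$, and call the cubes $\eta(z+Q)$, $z\in\mathbb Z^n$, *cells*. For small $\eta$, the functions $1_O$, $1_{E_i}$ and $\kappa_{ij}$ are constant on cells.

*Step 1: the domain.* Let $I_0=(\delta,1)$. Let $I_1,\dots,I_N$ be open intervals, ordered from left to right, whose closures are disjoint and contained in $(0,\delta)$. Recalling that $n\ge3$, define
$$P_i=\{t\in\mathbb R^n:\ \text{at least two of }t_1,t_2,t_3\text{ belong to }I_i+\mathbb Z\}\qquad(0\le i\le N),$$
$$P_i^+=P_i\cup P_0\cup\{t:\ t_1\in I_0+\mathbb Z,\ t_2\in I_i+\mathbb Z\}\qquad(1\le i\le N).$$
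The sets $P_0,\dots,P_N$ are disjoint. The set $P_0$ fills most of the space, and the others are thin networks. The set $P_i^+$ joins $P_0$ to $P_i$ and does not meet the other networks.

Both $P_i\cap Q$ and $P_i^+\cap Q$ are connected finite unions of open boxes, so the Poincaré inequality holds on them. The same is true of the part of $P_i$ in the open box formed by two adjacent unit cubes.

The open sets
$$A_i=(\eta P_i\cap O)\cup(\eta P_i^+\cap E_i)\qquad(1\le i\le N)$$
are disjoint. For $1\le i<j$ let $[\alpha,\alpha+\ell]$ be the gap between $I_i$ and $I_j$. In each cell $\eta(z+Q)$ where $\kappa_{ij}>0$ we place the neck
$$T=\eta\big(z+\omega\times[\alpha,\alpha+\ell]\times(0,1)^{n-3}\big),$$
where $\omega\subset I_i\times I_j$ is an open square of area $\kappa_{ij}\ell\eta^2$. The necks are disjoint from one another and from $A_1,\dots,A_N$. One base of $T$ lies on a flat face of $A_i$, and the other on a flat face of $A_j$. The total volume of the necks is of order $\eta^2$.

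Let $A^\eta$ be the union of the sets $A_i$ and of the necks. It is open. Define $v^\eta=Y_i$ on $A_i$, and $v^\eta=(1-\lambda)Y_i+\lambda Y_j$ on $T$, where $\lambda$ is affine in $x_3$ and goes from $0$ to $1$ along the neck. Then $v^\eta\in H^1(A^\eta;\mathbb R^k)$. Since $A_i\triangle E_i\subset O\setminus\eta P_0$, we have
$$\limsup_{\eta\to0}d\Big([1_{A^\eta},v^\eta],\sum_i[1_{E_i},Y_i]\Big)\le2N\delta|O| .\tag{3.7}$$

*Step 2: limits of test functions.* Let $w^\eta$ attain the maximum that defines $R(A^\eta,v^\eta)$. We work along a subsequence on which $R(A^\eta,v^\eta)$ tends to its upper limit.

On each cell of $O$ let $\overline w_i^\eta$ be the mean of $w^\eta$ over the part of $\eta P_i$ in that cell. The Poincaré inequalities give
$$\|\overline w_i^\eta\|_{L^2(O)}^2+\sum_{z\sim z'}\eta^{n-2}|\overline w_i^\eta(z)-\overline w_i^\eta(z')|^2\le C_\delta,\qquad\|w^\eta-\overline w_i^\eta\|_{L^2(A_i)}\le C_\delta\,\eta ,$$
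where the sum runs over pairs of adjacent cells of $O$. Here and below $C_\delta$ depends on the intervals $I_i$ but not on $h$ or $\eta$. By the usual estimate of translations, a further subsequence satisfies
$$\overline w_i^\eta\to w_i\ \text{ in }L^2_{\rm loc}(O),\qquad\|w_i\|_{H^1(O)}\le C_\delta .\tag{3.8}$$

For $a=1,\dots,n$ let $B_a\subset P_0$ be the set where $t_b\in I_0+\mathbb Z$ for all $b\in\{1,2,3\}\setminus\{a\}$. It is a union of lines parallel to the $a$-th axis, and its volume fraction is $c_a\ge(1-\delta)^3$. Put $u_a(x)=c_a^{-1}1_{B_a}(x/\eta)$.

Then $u_a\to1$ weakly*, and so $u_aw^\eta\rightharpoonup w_i$ in $L^2(E_i)$. Integrating by parts along those lines we get
$$\int\zeta\, u_a\partial_aw^\eta\,dx=-\int u_aw^\eta\,\partial_a\zeta\,dx\qquad\forall\zeta\in C_c^\infty(E_i).$$
Therefore
$$u_aw^\eta\rightharpoonup w_i,\qquad u_a\partial_aw^\eta\rightharpoonup\partial_aw_i\qquad\text{in }L^2(E_i).\tag{3.9}$$
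Moreover $|1_{A_i}-u_a1_{E_i}|\le|1-u_a|$ in $O$, and the mean value of $(1-u_a)^2$ is $c_a^{-1}-1\le4\delta$. Thus
$$\limsup_{\eta\to0}\|(1_{A_i}-u_a1_{E_i})g\|_{L^2(O)}\le2\sqrt\delta\,\|g\|_{L^2(O)}\qquad\forall g\in L^2(O).\tag{3.10}$$

*Step 3: the necks.* Fix $i<j$, and let $w_T^i,w_T^j$ be the means of $w^\eta$ on the two bases of a neck $T$. Traces of $H^1$ functions on the faces of a box belong to $L^q$ for some $q>2$. After rescaling the cell to $Q$, a base has area of order $\eta^2$. The Hölder, trace and Poincaré inequalities therefore give
$$\sum_T\eta^n\big(|w_T^i-\overline w_i^\eta|^2+|w_T^j-\overline w_j^\eta|^2\big)\le c\,\eta^{2-4/q}\to0,$$
with $c$ independent of $\eta$.

The neck has length $\eta\ell$ and cross-section $\kappa_{ij}\ell\eta^{n+1}$. In it, $Dv^\eta$ differs by a uniformly bounded amount from $(Y_j-Y_i)(\eta z)\otimes \mathbf e_3/(\eta\ell)$. Hence
$$\Big|\int_TDv^\eta:Dw^\eta\,dx-\kappa_{ij}\eta^n(Y_i-Y_j)(\eta z)\cdot(w_T^i-w_T^j)\Big|\le c\int_T|Dw^\eta|\,dx,$$
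$$\kappa_{ij}\eta^n|w_T^i-w_T^j|^2\le\int_T|Dw^\eta|^2dx .$$
The necks have vanishing volume, so their contribution to $R(A^\eta,v^\eta)$ tends to
$$X(w)=\sum_{i<j}\int\kappa_{ij}(Y_i-Y_j)\cdot(w_i-w_j)\,dx .$$
By (3.9) and lower semicontinuity we also have
$$\sum_i\int_{E_i}\big(|w_i|^2+|Dw_i|^2\big)dx+\sum_{i<j}\int\kappa_{ij}|w_i-w_j|^2dx\le(1-\delta)^{-6}\le2 .\tag{3.11}$$

*Step 4: conclusion.* By (3.9), (3.10) and Step 3,
$$\limsup_{\eta\to0}R(A^\eta,v^\eta)\le C_0\sqrt\delta+\sum_i\int_{E_i}\big[DY_i:Dw_i+(Y_i-f)\cdot w_i\big]dx+X(w),\tag{3.12}$$
where $C_0$ depends only on the maps $Y_i$, on $f$ and on $O$. Fix $\delta$ so that $C_0\sqrt\delta\le\varepsilon/2$ and $2N\delta|O|\le\varepsilon/2$.

Now let $h\to\infty$. By Lemma 3.4 and the compactness of the restriction $H^1(O)\to L^2(V)$, the integrals of
$$(1_{E_i}-\theta_i)\,b_i:Dw_i,\qquad(1_{E_i}-\theta_i)(Y_i-f)\cdot w_i,\qquad(1_{E_i}-\theta_i)|w_i|^2$$
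tend to zero, uniformly for $\|w_i\|_{H^1(O)}\le C_\delta$. In particular, (3.8) and (3.11) give $\mathcal N(w)^2\le2+o(1)$. By (3.1) and (3.11),
$$\sum_i\int_{E_i}(DY_i-b_i):Dw_i\,dx\le\sqrt2\,\varepsilon+o(1).$$
Using (3.2), we find that the right-hand side of (3.12) is at most $\varepsilon/2+2\sqrt2\,\varepsilon+o(1)$.

Taking $h$ large and then $\eta$ small, we obtain $R(A^\eta,v^\eta)\le4\varepsilon$ and, by (3.7),
$$d\Big([1_{A^\eta},v^\eta],\sum_i[\theta_i,Y_i]\Big)\le\varepsilon .$$
We conclude by (1.4). □

*Proof of Theorem 2.2.* — Let $\nu\in\widehat U$. By Propositions 3.3 and 3.5, for every open neighbourhood of $\overline\Omega$ the measure $\nu$ is a limit of measures $\nu_A$ with $A$ contained in that neighbourhood.

As $\Omega$ is Lipschitz, there is a field $W\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ such that, for small $t>0$, the diffeomorphism $F_t=\mathrm{id}+tW$ maps $\overline\Omega$ into $\Omega$. Then $F_t^{-1}(\Omega)$ is a neighbourhood of $\overline\Omega$. For an open set $A\subset F_t^{-1}(\Omega)$ put $A'=F_t(A)\subset\Omega$ and $v=y_A\circ F_t^{-1}$. A change of variables gives
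$$R(A',v)\le C\big(t+\|f\circ F_t-f\|\big),\qquad d([1_{A'},v],\nu_A)\le Ct,$$
with $C$ independent of $A$ and $t$. Both bounds tend to zero with $t$. By (1.4), $\nu$ is a limit of measures $\nu_{A'}$ with $A'\subset\Omega$.

Finally, let smooth open sets $A_h$, compactly contained in $A'$, increase to $A'$. The pairs $1_{A_h}(y_{A_h},Dy_{A_h})$ are bounded in $L^2(A')$. Any weak limit has the form $(y,Dy)$ with $y\in H^1(A';\mathbb R^k)$, and $y$ solves the state equation in $A'$. The convergence is strong, because $\|y_{A_h}\|_{H^1(A_h)}^2=\int_{A_h}f\cdot y_{A_h}dx$. Hence $\nu_{A_h}\to\nu_{A'}$. □

## 4. Some examples

The first example shows why (2.2) contains inequalities rather than equalities.

*Example 4.1.* — Let $\theta_i\ge0$ and $\kappa_{ij}=\kappa_{ji}\ge0$ be bounded measurable functions on $\Omega$, with $\sum_i\theta_i\le1$. Suppose that $Y_1,\dots,Y_N\in H^1(\Omega;\mathbb R^k)$ solve
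$$-\operatorname{div}(\theta_iDY_i)+\theta_i(Y_i-f)+\sum_j\kappa_{ij}(Y_i-Y_j)=0$$
with natural boundary conditions. For $\nu=\sum_i[\theta_i,Y_i]$ and $\varphi\in\mathcal T$ we have
$$\int L_\varphi\,d\nu=-\sum_{i<j}\int_\Omega\kappa_{ij}(Y_i-Y_j)\cdot\big(\varphi(x,Y_i)-\varphi(x,Y_j)\big)\,dx\le0 .$$
Thus $\nu\in\widehat U$, and $\nu$ is a limit of domains when $n>2k$, even if the phases fill the whole volume. For $\varphi=s$ the defect is $\sum_{i<j}\int\kappa_{ij}|Y_i-Y_j|^2dx$. It corresponds to energy concentrated in the necks, which $\nu$ does not record.

In the second example two currents are forced to cross. It shows that relaxed solutions need not be carried by the graph of a single state, and that the restriction on the dimension is necessary.

*Example 4.2.* — Let $n\ge2$ and $k\geq1$. After a translation, $[-2r,2r]^n\subset\Omega$ for some $r>0$. Choose disjoint sets of indices $K_1\ni1$ and $K_2\ni2$, with at most $k$ elements each. If $n\le2k$, choose them so that $K_1\cup K_2=\{1,\dots,n\}$. For $i=1,2$ let
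$$A_i=\{x:\ |x_a|<2r\text{ for }a\in K_i,\ \ |x_a|<r\text{ for }a\notin K_i\},$$
so that $A_0:=A_1\cap A_2=(-r,r)^n$.

Let $u>0$ be smooth on $[-2r,2r]$, with $u'>0$ in the interior, $u'(\pm2r)=0$, and $u(t)=e^t$ on $[-r,r]$. Let $\vartheta$ be smooth with values in $[1/2,1]$, equal to $1$ for $t\le-3r/2$ and to $1/2$ for $t\ge-r$.

The components of $Y_1$ are the functions $u(x_a)$, $a\in K_1$, starting with $a=1$ and completed by zeros. Those of $Y_2$ are the functions $-u(x_a)$, $a\in K_2$, starting with $a=2$ and completed by zeros. Put $\theta_i=\vartheta(x_i)1_{A_i}$ and
$$f=Y_i-\theta_i^{-1}\operatorname{div}(\theta_iDY_i)\ \text{ in }A_i,\qquad f=0\ \text{ elsewhere}.$$
This is consistent, since both expressions vanish in $A_0$. An integration by parts shows that $[\theta_1,Y_1]+[\theta_2,Y_2]\in\widehat U$.

Let $S_i=A_i\cap\{x_i<-3r/2\}$ and $S=S_1\cup S_2$. Let $\Gamma$ be the union of the two disjoint compact sets $\{(x,Y_i(x),DY_i(x)):x\in\overline A_i\}$. Consider the cost
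$$j(x,s,\xi)=-1_S(x)+\min\big\{1,\operatorname{dist}((x,s,\xi),\Gamma)\big\}.$$
Then $\min_{\widehat U}\widehat J=-|S|$. Every solution has the form $\nu=[\theta_1',Y_1]+[\theta_2',Y_2]$ with $\theta_i'=1$ on $S_i$. We claim that
$$\theta_1'=\theta_2'=\tfrac12\qquad\text{a.e. in }A_0.\tag{4.1}$$

Let $\psi_1$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\frac12\min u,+\infty)$. Put $\psi_2(t)=-\psi_1(-t)$. For $0\le\zeta\in C_c^\infty(A_i)$ the map $\varphi=(\zeta(x)\psi_i(s_1),0,\dots,0)$ belongs to $\mathcal T$, and
$$0\ge\int L_\varphi\,d\nu=\int_{A_i}\frac{\theta_i'}{\vartheta(x_i)}\,\partial_i\big(\vartheta(x_i)u'(x_i)\zeta\big)\,dx .$$
So $\theta_i'/\vartheta(x_i)$ is nondecreasing in $x_i$. Since it equals $1$ on $S_i$, we get $\theta_i'\ge1/2$ in $A_0$, and (4.1) follows from the volume constraint. Every relaxed solution therefore takes two different values over almost every point of $A_0$.

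PROPOSITION 4.3. — *Let $2\le n\le2k$. For the bounded data $f$ and $j$ of Example 4.2, the infimum (1.1) is strictly larger than $\min_{\widehat U}\widehat J$. In particular, the conclusion of Theorem 2.2 fails for this $f$.*

*Proof.* — Suppose not. By Proposition 2.1, some sequence $\nu_{A^h}$ converges to a solution $\nu$ of the relaxed problem. Let $y^h$ be the state of $A^h$ and set
$$\chi_i^h=1_{A^h}\,|\psi_i(y^h_1)|\qquad(i=1,2).$$
Then $\chi_1^h\chi_2^h=0$, while by (4.1) both factors tend to $1/2$ weakly* in $L^\infty(A_0)$.

Fix $1<q<n/(n-1)$. The continuity statement of Proposition 2.1, applied to the integrand $1_{A_0}|\psi_i(s_1)|^q|\xi-DY_i|^q$, gives
$$\chi_i^h(Dy^h-DY_i)\to0\qquad\text{in }L^q(A_0).$$
Testing the state equation with $|\psi_i(y_1^h)|\,\zeta$, where $\zeta\in C_c^\infty(A_0;\mathbb R^k)$, shows that $\operatorname{div}(\chi_i^hDy^h)$ is bounded in $L^1(A_0)$. Hence $\operatorname{div}(\chi_i^hDY_i)$ is relatively compact in $W^{-1,q}(A_0)$. It is also bounded in $W^{-1,\infty}(A_0)$, so by interpolation it is relatively compact in $H^{-1}_{\rm loc}(A_0)$.

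Its nonzero components are $\pm\partial_a(e^{x_a}\chi_i^h)$, $a\in K_i$. Therefore $\partial_a\chi_i^h$ is relatively compact in $H^{-1}_{\rm loc}(A_0)$ for every $a\in K_i$.

Since $K_1\cup K_2=\{1,\dots,n\}$, every vector $(\lambda_1,\lambda_2)$ in the wave cone of these differential constraints satisfies $\lambda_1\lambda_2=0$. By the compensated compactness theorem [21], a quadratic form that vanishes on the wave cone passes to the weak limit. Hence $\chi_1^h\chi_2^h\to1/4$ in the sense of distributions in $A_0$, a contradiction. □
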